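\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\one}{\mathbf{1}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\hub}{\mathsf{h}}
\newcommand{\rel}{\mathsf{r}}
\newcommand{\port}{\mathsf{p}}

\begin{document}

\title{Differentially Private Formation Control:\\ Tight Inapproximability of Exact Privacy and Network Co-Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Co-design chooses a network's edge weights together with its agents' privacy levels, so that the agents are as private as a performance requirement allows. This paper determines how well that can be done in polynomial time, in the worst case, for the private formation controller of Hawkins and Hale. We minimize the sum of the squared privacy parameters subject to bounds on the exact steady-state error, the algebraic connectivity, the total edge weight, and each privacy parameter. For $N$ agents, using one common privacy level and then optimizing the weights comes within a factor $N$ of optimal. We prove that a factor $N^{1-\eta}$ is NP-hard to achieve for every $\eta>0$, even if the agents are identical and every constraint may be violated by a factor $1+N^{-\eta}$. A second reduction covers large violations. No polynomial-time algorithm meets the objective and the constraints within any constant factor unless $\mathrm{P}=\mathrm{NP}$, or within $2^{(\log N)^{1-\eta}}$ unless NP has quasi-polynomial-time algorithms.
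\end{abstract}

\section{Introduction}\label{sec:intro}
Agents that hold a formation must keep reporting their states to one another, and these reports can expose where each agent has been. Differential privacy~\cite{dwork} limits the exposure. In its trajectory-level form~\cite{leny}, an agent perturbs every report with noise. That noise then travels through the network, and its effect on the formation depends on the edge weights.

For this reason Hawkins and Hale~\cite{hh}, extending~\cite{hh0}, proposed to choose the weights and the privacy levels together. They characterized the steady-state error by a Lyapunov equation, replaced it with an upper bound, and computed stationary points of the resulting problem by alternating minimization. Their designs meet the error requirement, but come with no comparison to the best design that meets it. This leaves open whether an optimal, or nearly optimal, co-design can be computed.

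Each half of the problem is tractable. Choosing consensus weights against a fixed noise is a convex problem~\cite{xbk}. Choosing sensor precisions is also convex, even jointly with an unstructured dynamic controller~\cite{los}. Work on private control has optimized the noise that protects initial states~\cite{nozari}, and has recently studied privacy in dynamic games~\cite{chiu} and privacy from channel noise~\cite{ma}. In mean estimation,~\cite{cyffers} compares personalized privacy levels with a single threshold. NP-hardness is known for adding edges to maximize algebraic connectivity~\cite{mosk} and for $\ell_p$ minimization with $p<1$ under arbitrary linear constraints~\cite{gjy}. Co-design has neither discrete choices nor arbitrary constraints, and we know of no earlier hardness result for it.

We show that exact co-design is essentially as hard to approximate as it could be. Our contributions are the following, where $N$ is the number of agents and the cost is the sum of their squared privacy parameters.
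\begin{itemize}
\item We prove that the optimal cost is NP-hard to approximate within $N^{1-\eta}$ for every $\eta>0$. This holds for identical agents and with a relative tolerance $N^{-\eta}$ on all constraints (Theorem~\ref{thm:tight}).
\item We show that the exponent is optimal. A design with one common privacy level achieves the factor $N$ in polynomial time, with arbitrarily small tolerance (Theorem~\ref{thm:equal}).
\item We prove that hardness survives large violations. If the cost and all constraints may be missed by a factor $C$, then the problem is NP-hard for every constant $C$. It is hard under quasi-polynomial-time reductions for $C=2^{(\log N)^{1-\eta}}$ (Theorem~\ref{thm:robust}).
\end{itemize}
Co-design can beat a common privacy level by a factor of order $N$ (Section~\ref{sec:example}). Yet, unless $\mathrm{P}=\mathrm{NP}$, no efficient method has a worst-case guarantee that is better than that of a common level by any power of $N$. This includes every method based on a tractable bound on the error. These statements concern the controller of~\cite{hh}, which has static, symmetric, nonnegative weights and white Gaussian privacy noise.

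The chief difficulty is that identical agents leave only an unweighted graph and a few scalars in which to encode a hard problem. Optimal privacy levels make the cost behave like a sum of square roots of edge weights, which rewards concentrating weight on few edges. We build graphs in which every weighting of nearly maximal connectivity must balance the forces in a framework of unit-length cables. That balance turns the weights into locally consistent distributions on partial assignments to a constraint system. When the system comes from an unsatisfiable formula, one of these distributions must be widely spread, which is expensive.

Several ingredients have precedents. The view of connectivity as a balance of forces is from~\cite{sbxd,ghw}. Locally consistent distributions are those of the Sherali--Adams hierarchy~\cite{sa}, and conditioning them is a standard device~\cite{brs}. Our constraint system hashes assignments with the expanders of~\cite{guv}. The aim of decoding short lists of local values without the PCP theorem follows~\cite{bk} and the 2026 algebraic reductions for the closest vector problem (see~\cite{gao}). Linear hash families are also used for gap reductions in~\cite{lz}. Our second reduction adapts the layout of label cover reductions for fixed-cost flows~\cite{eks}, with privacy noise taking the role of edge capacities.

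Section~\ref{sec:background} collects background and Section~\ref{sec:problem} states the problems. Section~\ref{sec:performance} analyzes the error and the equal-privacy design, and Section~\ref{sec:hard} proves the hardness results. Section~\ref{sec:example} gives an example and Section~\ref{sec:conclusions} concludes.

\emph{Notation:} We write $[n]=\{1,\dots,n\}$. The all-ones vector is $\one$, the indicator of a set $S$ is $\one_S$, and $\one_i=\one_{\{i\}}$. We set $P=I_N-\frac1N\one\one^T$. The Euclidean norm is $\|\cdot\|$, the pseudoinverse is $(\cdot)^\dagger$, and logarithms are in base $2$.

\section{Background and Preliminaries}\label{sec:background}
This section recalls the facts we need about graphs, privacy, and label cover.

\subsection{Graph Theory Background}
Let $\mathcal G_0=([N],E)$ be a connected, simple, undirected graph with $N\ge2$. A weighting assigns $w_{ij}=w_{ji}\ge0$ to each edge and zero to each non-edge. Its total weight $|w|$ counts each edge once. Let $a_i=(w_{ij})_{j\in[N]}$ be column $i$ of the weighted adjacency matrix, and let $d_i=\one^Ta_i$. The Laplacian $L$ has columns $d_i\one_i-a_i$ and eigenvalues $0=\lambda_1\le\lambda_2\le\dots\le\lambda_N\le2|w|$.

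The energy of $f\in\mathbb R^N$ is $\En(f)=f^TLf=\sum_{\{i,j\}\in E}w_{ij}(f_i-f_j)^2$. The algebraic connectivity $\lambda_2$ is the largest number such that
\begin{equation}\label{eq:poincare}
\En(f)\ge\lambda_2\min_c\sum_{i}(f_i-c)^2\qquad\text{for all }f.
\end{equation}
Summing over coordinates extends this to vector-valued $f$. Taking $f=\one_S$ gives
\begin{equation}\label{eq:cut}
\sum_{i\in S,\,j\notin S}w_{ij}\ge\lambda_2|S|\,(1-|S|/N).
\end{equation}
When $\lambda_2>0$ we use the seminorm
\begin{equation}\label{eq:dual}
\|z\|_*=(z^TL^\dagger z)^{1/2}=\max\{z^Tf:\ \one^Tf=0,\ \En(f)\le1\}\le\|z\|/\sqrt{\lambda_2}.
\end{equation}

\subsection{Differential Privacy Background}
Two trajectories of agent $i$ are adjacent if their $\ell_2$ distance is at most $b_i>0$. A randomized map $\mathsf M$ is $(\epsilon_i,\delta_i)$-differentially private if $\mathbb P[\mathsf M(x)\in S]\le e^{\epsilon_i}\mathbb P[\mathsf M(x')\in S]+\delta_i$ for all adjacent $x,x'$ and all measurable $S$. For $\delta\in(0,\frac12)$, let $K_\delta>0$ be the value that a standard normal variable exceeds with probability $\delta$.

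\begin{lemma}[Gaussian mechanism~\cite{leny}]
Releasing $x_i(k)+v_i(k)$ for all $k$, with independent $v_i(k)\sim\mathcal N(0,\sigma_i^2I_d)$, is $(\epsilon_i,\delta_i)$-differentially private for
\begin{equation}\label{eq:sigma}
\sigma_i=\frac{b_i}{2\epsilon_i}\Big(K_{\delta_i}+\sqrt{K_{\delta_i}^2+2\epsilon_i}\Big).
\end{equation}
\end{lemma}
Throughout, \eqref{eq:sigma} is the standard deviation of the privacy noise, as in~\cite[Lemma~1]{hh}. Note that $\sigma_i$ decreases with $\epsilon_i$, while $\epsilon_i\sigma_i$ increases.

\subsection{Label Cover Background}
A label cover instance consists of a $D$-regular bipartite graph with sides $\mathcal U,\mathcal V$ of size $n$, a label set $[k]$, and a map $\pi_e:[k]\to[k]$ for each edge. A labeling $\ell$ satisfies the edge $e=(u,v)$ if $\pi_e(\ell(u))=\ell(v)$. The value of the instance is the largest fraction of edges that a labeling satisfies.

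\begin{lemma}[\cite{almss,raz,feige}]\label{lem:lc}
There is a constant $\beta\in(0,1)$ with the following property. For every integer $p\ge1$, a 3CNF formula of size $s$ can be mapped in time $s^{O(p)}$ to a label cover instance whose value is $1$ if the formula is satisfiable and at most $\beta^p$ otherwise.
\end{lemma}
The usual statement gives a biregular graph. To equalize the sides, take $|\mathcal V|$ copies of each left vertex and $|\mathcal U|$ copies of each right vertex, and join all copies of adjacent vertices. Choosing a random copy of each vertex shows that the value is unchanged.

\section{Problem Formulation}\label{sec:problem}
\subsection{Private Formation Control}
Agent $i$ has state $x_i(k)\in\mathbb R^d$ and process noise $n_i(k)\sim\mathcal N(0,s_i^2I_d)$. All noises are independent. Given the offsets $\Delta_{ij}$ of a realizable formation and a stepsize $\gamma>0$, the agents run
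\[
x_i(k+1)=x_i(k)+\gamma\sum_jw_{ij}\big(x_j(k)+v_j(k)-x_i(k)-\Delta_{ij}\big)+n_i(k).
\]
This is the system analyzed in~\cite[Lemma~2 and Theorem~1]{hh}. The steady-state error $e_{ss}$ is the limiting mean-square distance, per agent, from the nearest translate of the formation.

In each coordinate, the error is driven through $I_N-\gamma L$ by white noise with covariance $P\sum_i(\gamma^2\sigma_i^2a_ia_i^T+s_i^2\one_i\one_i^T)P$. Suppose that $\lambda_2>0$ and $\gamma\lambda_N<2$. Summing a geometric series in each eigenspace of $L$ gives
\begin{equation}\label{eq:ess}
e_{ss}=\frac dN\sum_{i=1}^N\big(\gamma^2\sigma_i^2\,a_i^THa_i+s_i^2H_{ii}\big),\qquad H=(2\gamma L-\gamma^2L^2)^\dagger.
\end{equation}
Otherwise the formation is not asymptotically stable, and we set $e_{ss}=\infty$.

\subsection{Problem Statement}
\begin{problem}[Exact Co-design]\label{prob:codesign}
The input consists of $\mathcal G_0$, the dimension $d$, rationals $s_i\ge0$, and positive rationals $b_i$, $K_{\delta_i}$, $\epsilon_i^{max}$, $\gamma$, $\lambda$, $B$, $e_R$ with $2\gamma B\le1$. Over weightings $w$ of $\mathcal G_0$ and vectors $\epsilon\in(0,\infty)^N$, solve
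\[
\min\ \|\epsilon\|^2\quad\textnormal{subject to}\quad e_{ss}\le e_R,\quad\lambda_2\ge\lambda,\quad|w|\le B,\quad\epsilon_i\le\epsilon_i^{max}\ \textnormal{ for all }i.
\]
\end{problem}
We denote the optimal value by $\OPT$. There are two differences from~\cite[Problem~2]{hh}. We constrain the error itself instead of an upper bound on it. We also treat connectivity as a constraint, so that the cost is positive and ratios are meaningful. Corollary~\ref{cor:scalar} returns to the objective $\|\epsilon\|^2-\lambda_2$ used in~\cite{hh}.

\begin{definition}[Approximate Co-design]
For $C\ge1$, a design is \emph{$C$-feasible} if $e_{ss}\le Ce_R$, $\lambda_2\ge\lambda/C$, $|w|\le CB$, and $\epsilon_i\le C\epsilon_i^{max}$ for all $i$. An \emph{$(\alpha,C)$-algorithm} is a deterministic algorithm that, on every feasible instance, returns a rational $C$-feasible design with $\|\epsilon\|^2\le\alpha\,\OPT$.
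\end{definition}

\begin{problem}\label{prob:main}
For polynomial-time algorithms for Problem~\ref{prob:codesign}, determine:
\begin{enumerate}[i.]
\item the factor $\alpha$ that can be achieved without tailoring privacy levels to the network;
\item whether any algorithm has a substantially better factor;
\item whether a small factor becomes possible when $C$ is large.
\end{enumerate}
\end{problem}

Our hardness results hold already for the following instances.
\begin{definition}[Identical Agents]
An instance has \emph{identical agents} if $d=1$ and, for all $i$, we have $b_i=1$, $\epsilon_i^{max}=1$, $s_i=0$, and $K_{\delta_i}=2$, i.e., $\delta_i\approx0.023$.
\end{definition}

\section{Performance of Private Formations and the Equal-Privacy Design}\label{sec:performance}
We first express the error through one number per agent, and then solve Problem~\ref{prob:main}.i.

\subsection{Noise Gains}
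For a weighting with $\lambda_2>0$, define the \emph{noise gain} $g_i=\|a_i\|_*^2$ and set $\Psi=\sum_ig_i/\epsilon_i^2$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\Big(\sum_i\sqrt{g_i}\Big)^2\le\|\epsilon\|^2\,\Psi.
\end{equation}

\begin{lemma}\label{lem:gain}
If $\lambda_2>0$, then for all $i\ne j$,
\[
\frac{w_{ij}^2}{d_i+d_j+2w_{ij}}\le g_i\le d_i^2\|\one_i\|_*^2.
\]
For identical agents, $e_{ss}\ge2\gamma\Psi/N$. If also $|w|\le B$ and all $\epsilon_i\le1$, then $e_{ss}\le5\gamma\Psi/N$.
\end{lemma}
\begin{proof}
The lower bound follows from~\eqref{eq:dual} with $f$ proportional to $\one_j-\one_i$. Expanding $a_i=d_i\one_i-L\one_i$ gives $g_i=d_i^2\|\one_i\|_*^2-(1-2/N)d_i$, which proves the upper bound. For identical agents, $\sigma_i^2\ge4/\epsilon_i^2$, and $\sigma_i^2\le5/\epsilon_i^2$ when $\epsilon_i\le1$. In~\eqref{eq:ess} we have $H\succeq L^\dagger/(2\gamma)$ whenever $e_{ss}$ is finite. If $|w|\le B$, then $\gamma\lambda_N\le1$ and $H\preceq L^\dagger/\gamma$.
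\end{proof}

For positive rationals $\lambda,B,\Gamma,\rho$, let $\mathcal I(\mathcal G_0,\lambda,B,\Gamma,\rho)$ be the instance with identical agents, $\gamma=1/(2B)$, and $e_R=5\gamma\Gamma\rho/N$. A \emph{witness} for this instance is a weighting with
\[
\lambda_2\ge\lambda,\qquad|w|\le B,\qquad\sum_i\sqrt{g_i}\le\Gamma,\qquad\max_i\sqrt{g_i}\le\rho.
\]

\begin{lemma}\label{lem:witness}
If $\mathcal I(\mathcal G_0,\lambda,B,\Gamma,\rho)$ has a witness, then it is feasible and $\OPT\le\Gamma/\rho$. With or without a witness, every design with $e_{ss}\le Ce_R$ has $\Psi\le3C\Gamma\rho$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:gain} shows that $g_i>0$. Given a witness, set $\epsilon_i^2=\sqrt{g_i}/\rho\le1$. Then $\|\epsilon\|^2\le\Gamma/\rho$ and $\Psi\le\Gamma\rho$, so $e_{ss}\le e_R$. The second claim follows from $e_{ss}\ge2\gamma\Psi/N$.
\end{proof}

\subsection{Equal Privacy (Solution to Problem~\ref{prob:main}.i)}
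An \emph{equal-privacy design at level $z$} has $\epsilon_i=\min\{z,\epsilon_i^{max}\}$ for all $i$.

\begin{theorem}\label{thm:equal}
Every feasible instance of Problem~\ref{prob:codesign} has a feasible equal-privacy design of cost at most $N\cdot\OPT$. For $\theta\in(0,1]$, there is an $(N,1+\theta)$-algorithm whose running time is polynomial in the input length and $\log(1/\theta)$.
\end{theorem}
\begin{proof}
Let $z^*$ be the infimum of the levels of feasible equal-privacy designs. If $(w,\epsilon)$ is feasible, then the same weights are feasible at level $\max_i\epsilon_i$, since no $\sigma_i$ increases. Hence $(z^*)^2\le\OPT$.

In a feasible design,~\eqref{eq:cut} gives every agent an edge of weight at least $\lambda/N$, so $g_i\ge\lambda^2/(4BN^2)$. Also $e_R\ge\gamma\sigma_i^2g_i/(2N)$ and $\sigma_i\ge b_iK_{\delta_i}/\epsilon_i$. These inequalities give a positive lower bound on $z^*$ of polynomial bit length. By compactness $z^*$ is attained, and the design at that level costs at most $N(z^*)^2\le N\cdot\OPT$.

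For the algorithm, put $\theta'=\theta/8$ and $\mathcal W=\{w\ge0:\lambda_2\ge\lambda,\ |w|\le(1+\theta')B\}$. This set is convex. It contains a cube of side $\theta'B/|E|$, because adding weight never decreases $\lambda_2$. On $\mathcal W$ we have $\gamma\lambda_N\le9/8$ and
\[
H=\tfrac1{2\gamma}P\big(L+\tfrac1N\one\one^T\big)^{-1}P+\tfrac12P(2I_N-\gamma L)^{-1}P.
\]
The map $(x,X)\mapsto x^TX^{-1}x$ is jointly convex for $X\succ0$. Thus, at a fixed level, $e_{ss}$ is convex on $\mathcal W$. At the levels we consider, its values and gradients are at most exponential in the input length. The ellipsoid method~\cite{gls} therefore finds, in polynomial time, a point of $\mathcal W$ whose error is within $\theta'e_R$ of the minimum.

Evaluate that error to accuracy $\theta'e_R$, and accept the level if the result is at most $(1+2\theta')e_R$. Every level $z\ge z^*$ is accepted. Bisection thus finds an accepted level $z\le(1+\theta')z^*$, with weights for which $e_{ss}\le(1+3\theta')e_R$. Finally divide each $\epsilon_i$ by $1+\theta'$. The cost becomes at most $N(z^*)^2$. Each $\sigma_i$ grows by a factor of at most $1+\theta'$, and $(1+3\theta')(1+\theta')^2\le1+\theta$.
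\end{proof}

\section{Hardness of Privacy and Network Co-design}\label{sec:hard}
In this section we solve Problems~\ref{prob:main}.ii and~\ref{prob:main}.iii. The first reduction passes from a formula to a system of local tables, and then from the tables to a network.

\subsection{Table Systems}
\begin{definition}[Table System]
A \emph{table system} consists of a finite set $\mathcal Z$ of unknowns over a finite alphabet $\Sigma$, a list of constraints on nonempty sets of unknowns, and an integer $t$. A \emph{table} is a set $I\subseteq\mathcal Z$ with $0\le|I|\le t$. Its \emph{labels} are the assignments $I\to\Sigma$ that satisfy every constraint whose unknowns all lie in $I$. A family $(\mu_I)$ of probability distributions, one on the labels of each table, is \emph{$\xi$-consistent} if, for all tables $I\subseteq J$, the marginal of $\mu_J$ on $I$ is within total variation distance $\xi$ of $\mu_I$.
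\end{definition}

The next lemma produces few tables with many labels. For an unsatisfiable formula, some table must spread part of its probability over a very large number of labels.

\begin{lemma}\label{lem:tables}
Fix an integer $m\ge2$. A 3CNF formula can be mapped in polynomial time to an integer $Y\ge10^{13}$ and a table system with $T$ tables, where $2\le T\le Y$ and each table has at most $Y^m$ labels, such that the following hold.
\begin{enumerate}[(a)]
\item If the formula is satisfiable, then some assignment to $\mathcal Z$ satisfies all constraints.
\item If it is not, then every $\frac1Y$-consistent family has a table $I$ and a nonnegative measure $\nu\le\mu_I$ whose total mass is at least $1/Y$ and which gives each label mass at most $Y^{1-m}$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:tables}.
\end{proof}

If some table has no label, then the formula is unsatisfiable, and this can be detected in polynomial time. We assume from now on that every table has a label.

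\subsection{From Tables to Networks}
Set
\[
\theta=10^{-6}Y^{-6},\qquad M=Y^{m+1}/\theta,\qquad r_0=\sqrt{\frac{T-1}{2T}},\qquad R=3+r_0,\qquad B^*=TR^2.
\]
Then $12T\le B^*\le14T$. We build $\mathcal G_0$ as follows.
\begin{itemize}
\item Each table $I$ has a \emph{hub} $\hub_I$, joined to $M$ \emph{leaves} of its own.
\item Each label $a$ of $I$ has a \emph{relay} $\rel_{I,a}$ and a \emph{port} $\port_{I,a}$. The relay is joined to $\hub_I$ and to $\port_{I,a}$.
\item Ports $\port_{I,a}$ and $\port_{J,b}$ are joined if $I\ne J$ and the labels $a,b$ agree on $I\cap J$.
\end{itemize}
The single port of the empty table is adjacent to all other ports, so $\mathcal G_0$ is connected. At most $3TY^m\le3\theta M$ agents are not leaves. Therefore
\begin{equation}\label{eq:size}
Y^m\le N\le2\cdot10^6\,Y^{m+8}.
\end{equation}
Choose a rational $B\in[(1+8\theta)B^*,(1+9\theta)B^*]$ of polynomial bit length, and let
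\[
\mathcal I_1=\mathcal I(\mathcal G_0,\ 1/M,\ B,\ 60T,\ 60T).
\]

\begin{lemma}\label{lem:yes}
If the formula is satisfiable, then $\mathcal I_1$ has a witness.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:yes}.
\end{proof}

The converse is the central step, since it must cover every weighting that a designer might choose.

\begin{lemma}\label{lem:no}
Every weighting of $\mathcal G_0$ satisfies $M\lambda_2\le|w|/B^*$. If the formula is unsatisfiable, $M\lambda_2\ge1/(1+\theta)$, and $|w|\le(1+\theta)B$, then
\[
\Big(\sum_i\sqrt{g_i}\Big)^2\ge\frac{Y^{m-3}}{108}.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: an embedding with unit edges.} Let $(\mathbf e_I)$ be the standard basis of $\mathbb R^T$, and put $z_I=(\mathbf e_I-\frac1T\sum_J\mathbf e_J)/\sqrt2$. These points sum to zero, have norm $r_0$, and are at mutual distance $1$. Place the ports, the relays, the hub, and the leaves of table $I$ at $(1+j/r_0)z_I$ with $j=0,1,2,3$, respectively. Call this placement $U$. Every edge has length $1$, so $\En(U)=|w|$.

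The leaves have centroid $0$ and norm $R$. Keeping only the leaves on the right of~\eqref{eq:poincare} gives
\begin{equation}\label{eq:leaves}
\En(F)\ge M\lambda_2B^*\quad\text{for every placement $F$ that agrees with $U$ on the leaves.}
\end{equation}
Taking $F=U$ proves the first claim. Assume now the hypotheses of the second. They imply $|w|\le15T$ and $|w|-M\lambda_2B^*\le12\theta B^*\le168\theta T$.

\emph{Step 2: the forces nearly balance.} Let $\phi(i)=\sum_jw_{ij}(U_i-U_j)$, and let $\Phi$ be the sum of $\|\phi(i)\|$ over all agents other than leaves. Put $\psi_i=\phi(i)/\|\phi(i)\|$ if $i$ is not a leaf and $\phi(i)\neq0$, and put $\psi_i=0$ otherwise. For $s\ge0$,
\[
\En(U-s\psi)\le|w|-2s\Phi+4s^2|w|.
\]
Take $s=\Phi/(4|w|)$ and apply~\eqref{eq:leaves}. This gives $\Phi^2\le4\cdot15T\cdot168\theta T$, and hence
\begin{equation}\label{eq:force}
\Phi\le\frac1{9Y^2}.
\end{equation}

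Let $x_{I,a}$ be the weight between $\rel_{I,a}$ and $\port_{I,a}$, and let $x'_{I,a}$ be the weight between $\rel_{I,a}$ and $\hub_I$. Let $y_{I,a}^J$ be the total weight from $\port_{I,a}$ to the ports of $J$. Since $z_I=\frac1T\sum_J(z_I-z_J)$, we have
\[
\|\phi(\rel_{I,a})\|=|x_{I,a}-x'_{I,a}|,\qquad
\phi(\port_{I,a})=\sum_{J\ne I}\Big(y_{I,a}^J-\frac{x_{I,a}}{Tr_0}\Big)\frac{\mathbf e_I-\mathbf e_J}{\sqrt2}.
\]
Read off coordinates $J$ and $I$, and use $(T-1)/(Tr_0)=2r_0\le\sqrt2$. This yields
\begin{equation}\label{eq:port}
\big|Tr_0\,y_{I,a}^J-x_{I,a}\big|\le T\|\phi(\port_{I,a})\|,\qquad
\sum_{J\ne I}y_{I,a}^J\le\sqrt2\,\big(x_{I,a}+\|\phi(\port_{I,a})\|\big).
\end{equation}

\emph{Step 3: the weights form a consistent family.} A hub and its leaves make up at most half of the agents. Thus~\eqref{eq:cut} gives $\sum_ax'_{I,a}\ge\frac1{2(1+\theta)}$, and~\eqref{eq:force} gives $X_I:=\sum_ax_{I,a}\ge\frac13$. Define $\mu_I(a)=x_{I,a}/X_I$.

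Let $I\subsetneq J$. The only port of $I$ adjacent to $\port_{J,b}$ is $\port_{I,b|_I}$. Hence $y_{I,a}^J=\sum_{b:\,b|_I=a}y_{J,b}^I$, and~\eqref{eq:port} gives
\[
\sum_a\Big|x_{I,a}-\sum_{b:\,b|_I=a}x_{J,b}\Big|\le T\Phi.
\]
After normalization, the total variation distance is at most $T\Phi/X_I\le1/Y$. So the family is $\frac1Y$-consistent. Let $I$ and $\nu$ be given by Lemma~\ref{lem:tables}(b).

\emph{Step 4: spread weights have large gains.} Call a label $a$ of $I$ \emph{balanced} if $\|\phi(\rel_{I,a})\|+\|\phi(\port_{I,a})\|<x_{I,a}$. The other labels have total $\mu_I$-mass at most $3\Phi\le\frac1{2Y}$. Thus the balanced labels have $\nu$-mass at least $\frac1{2Y}$.

For a balanced label, the relay has degree at most $3x_{I,a}$. By~\eqref{eq:port}, the port has degree at most $(1+2\sqrt2)x_{I,a}\le4x_{I,a}$. Lemma~\ref{lem:gain} then shows that the relay has gain at least $x_{I,a}/9\ge\nu(a)/27$. Since $\sqrt{\nu(a)}\ge\nu(a)Y^{(m-1)/2}$, summing over balanced labels gives $\sum_i\sqrt{g_i}\ge Y^{(m-1)/2}/(2\sqrt{27}\,Y)$.
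\end{proof}

\subsection{The Tight Bound (Solution to Problem~\ref{prob:main}.ii)}
\begin{theorem}\label{thm:tight}
Let $\eta\in(0,1)$. Unless $\mathrm P=\mathrm{NP}$, there is no polynomial-time $(N^{1-\eta},\,1+N^{-\eta})$-algorithm for Problem~\ref{prob:codesign}, even on instances with identical agents.
\end{theorem}
\begin{proof}
Suppose that there is one. Given a formula, build $\mathcal I_1$ with $m=\lceil14/\eta\rceil$. By~\eqref{eq:size},
\[
N^{-\eta}\le Y^{-14}\le\theta,\qquad N^{1-\eta}\le2\cdot10^6\,Y^{m-6}.
\]
Run the algorithm up to its time bound. Accept if it returns a design with
\[
M\lambda_2\ge\frac1{1+\theta},\qquad|w|\le(1+\theta)B,\qquad\|\epsilon\|^2\Psi<\frac{Y^{m-3}}{108}.
\]
These conditions can be checked exactly in polynomial time by rational linear algebra.

If the formula is satisfiable, Lemmas~\ref{lem:witness} and~\ref{lem:yes} give $\OPT\le1$. The output then has $\|\epsilon\|^2\le2\cdot10^6Y^{m-6}$ and $\Psi\le6(60Y)^2$. Since $Y\ge10^{13}$, we accept. If the formula is unsatisfiable, Lemma~\ref{lem:no} and~\eqref{eq:cs} show that no design passes the check. We have thus decided 3SAT in polynomial time.
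\end{proof}

The same instances apply to the objective used in~\cite{hh}.

\begin{corollary}\label{cor:scalar}
For identical agents, it is NP-hard to minimize $\|\epsilon\|^2-\lambda_2$ subject to $e_{ss}\le e_R$, $|w|\le B$, and $\epsilon_i\le\epsilon_i^{max}$ for all $i$.
\end{corollary}
\begin{proof}
Take $\mathcal I_1$ with $m=14$. Multiplying $w$ and $B$ by $6M/\theta$, and dividing $\gamma$ by the same number, leaves $e_{ss}$ unchanged. In the original units, the objective becomes $\|\epsilon\|^2-(6/\theta)M\lambda_2$. If the formula is satisfiable, its optimal value is at most $1-6/\theta$.

Suppose that the formula is unsatisfiable, and take a design that meets the constraints. If $M\lambda_2<1/(1+\theta)$, the objective is at least $3-6/\theta$. Otherwise, Lemmas~\ref{lem:witness} and~\ref{lem:no} and~\eqref{eq:cs} give $\|\epsilon\|^2\ge57$ and $M\lambda_2\le1+9\theta$. The objective is again at least $3-6/\theta$.
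\end{proof}

\begin{remark}
The use of the exact error matters. The bound in~\cite{hh} replaces $H$ by $P/(\gamma\lambda_2(2-\gamma\lambda_2))$. In terms of the precisions $p_i=\sigma_i^{-2}$, the variables used in~\cite{los}, its privacy term is then a multiple of $\sum_i\|Pa_i\|^2/p_i$. This sum is jointly convex, $\lambda_2(2-\gamma\lambda_2)$ is concave in $w$ for $|w|\le B$, and $\epsilon_i^2=(K_{\delta_i}b_i\sqrt{p_i}+b_i^2p_i/2)^2$ is convex in $p_i$. So the problem based on the bound is convex once the denominator is cleared. By Theorem~\ref{thm:tight}, unless $\mathrm P=\mathrm{NP}$, no bound that can be optimized in polynomial time yields a cost within $N^{1-\eta}$ of $\OPT$ on all instances.
\end{remark}

\subsection{Relaxed Constraints (Solution to Problem~\ref{prob:main}.iii)}
The budget in $\mathcal I_1$ is close to the least one that permits the required connectivity. We now show that co-design is hard even with generous margins. The argument uses a different effect. Each agent adds a minimum amount of noise, so an accurate link must average the reports of many agents.

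Take a label cover instance and an integer $C\ge10^5$. Set $n_0=3nkD$ and $M=C^3n_0^2$. The graph $\mathcal G_0'$ has the following agents:
\begin{itemize}
\item a \emph{source group} $S_u$ of $M$ agents for each $u\in\mathcal U$, and one \emph{ground group} $G$ of $nM$ agents;
\item a \emph{label group} $A_{z,a}$ of $D$ agents for each $z\in\mathcal U\cup\mathcal V$ and $a\in[k]$;
\item one \emph{relay} $\rel_{e,a}$ for each edge $e$ and each $a\in[k]$.
\end{itemize}
There are no edges inside groups. Each $A_{u,a}$ with $u\in\mathcal U$ is completely joined to $S_u$, and each $A_{v,b}$ with $v\in\mathcal V$ is completely joined to $G$. For $e=(u,v)$, the relay $\rel_{e,a}$ is joined to all agents of its \emph{left group} $A_{u,a}$ and its \emph{right group} $A_{v,\pi_e(a)}$. Thus $N=2nM+n_0$. Let
\[
\mathcal I_2=\mathcal I(\mathcal G_0',\lambda,B,\Gamma,\rho),\qquad\lambda=\frac1{28M},\quad B=5n,\quad\Gamma=108n,\quad\rho=\frac{24}D.
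\]

\begin{lemma}\label{lem:yes2}
If the label cover instance has value $1$, then $\mathcal I_2$ has a witness.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:yes2}.
\end{proof}

\begin{lemma}\label{lem:no2}
If a design for $\mathcal I_2$ satisfies
\begin{equation}\label{eq:check}
\lambda_2\ge\lambda/C,\quad|w|\le CB,\quad\max_i\epsilon_i\le C,\quad\|\epsilon\|^2\le C\Gamma/\rho,\quad\Psi\le3C\Gamma\rho,
\end{equation}
then the label cover instance has value at least $C^{-55}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:no2}.
\end{proof}

\begin{theorem}\label{thm:robust}
Consider Problem~\ref{prob:codesign} with identical agents. Unless $\mathrm P=\mathrm{NP}$, it has no polynomial-time $(C,C)$-algorithm for any constant $C\ge1$. Unless every problem in $\mathrm{NP}$ can be solved in quasi-polynomial time, the same holds for $C=2^{(\log N)^{1-\eta}}$, for every $\eta\in(0,1)$.
\end{theorem}
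\begin{proof}
Increasing $C$ weakens the guarantee, so in the first claim we may take $C\ge10^5$ to be an integer. Apply Lemma~\ref{lem:lc} with a constant $p$ such that $\beta^p<C^{-55}$. Run the algorithm on $\mathcal I_2$ up to its time bound, and accept if the output satisfies~\eqref{eq:check}. Satisfiable formulas are accepted by Lemmas~\ref{lem:witness} and~\ref{lem:yes2}. Unsatisfiable formulas are rejected by Lemma~\ref{lem:no2}.

For the second claim, given a formula of size $s$, use $p=\lceil(\log s)^{1/\eta}\rceil$ and build $\mathcal I_2$ with $C=\lfloor\beta^{-p/56}\rfloor$. Then $N=s^{O(p)}$, so $(\log N)^{1-\eta}=O(p^{1-\eta^2})=o(\log C)$. For large $s$ the algorithm's factor is therefore at most $C$. The same test decides 3SAT in time $s^{O(p)}$.
\end{proof}

\section{Example}\label{sec:example}
The following example shows that the equal-privacy design can lose a factor of order $N$.

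\emph{Example 1: (The value of co-design)} Join two hubs by an edge and attach $M$ leaves to each, so that $N=2M+2$. Consider $\mathcal I(\mathcal G_0,\frac1{2M},3,12,12)$. Give the central edge weight $1$ and every other edge weight $1/M$. If $c$ is the mean of $f$ over the two hubs, then $\sum_i(f_i-c)^2\le2M\En(f)$, so $\lambda_2\ge\frac1{2M}$. If $\one^Tf=0$ and $\En(f)\le1$, this also gives $|c|\le1$, and so $|f|\le2$ at the hubs. Hence $\sqrt{g_i}\le2d_i$ for the leaves by~\eqref{eq:dual}, and for the hubs by Lemma~\ref{lem:gain}. This weighting is a witness, and $\OPT\le1$.

On the other hand,~\eqref{eq:cut} forces every feasible design to put weight at least $\frac14$ on the central edge. Each hub then has $g_i\ge1/192$, while $\Psi\le432$. Thus each hub needs $\epsilon_i^2\ge10^{-5}$, and every feasible equal-privacy design costs at least $10^{-5}N$. Co-design avoids this cost by letting the leaves be far more private than the hubs.\hfill$\triangle$

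\section{Conclusions}\label{sec:conclusions}
We have determined the worst-case approximability of exact co-design for the private formation controller of~\cite{hh}. A common privacy level achieves the factor $N$, and the factor $N^{1-\eta}$ is NP-hard even for identical agents. Large violations of the constraints do not make the problem easy, although our lower bound in that regime is smaller. The best factor under a fixed constant violation remains open. Two further directions are to identify graph classes that admit good guarantees, and to study co-design for controllers with memory or with directed weights.

\appendix
\section{Proofs of Supporting Lemmas}
\subsection{Proof of Lemma~\ref{lem:yes}}\label{app:yes}
Restrict the assignment of Lemma~\ref{lem:tables}(a) to each table $I$, and let $\rel_I,\port_I$ be the relay and port of the resulting label. Call these agents and the hubs \emph{active}, and call all other relays and ports \emph{idle}. The active ports are pairwise adjacent.

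Let $w^0$ give weight $R/M$ to each leaf edge, weight $R$ to the two edges at each active relay, and weight $R/(Tr_0)$ to each edge between active ports. Then $|w^0|=3TR+TRr_0=B^*$. Let $w^1$ give weight $2/M$ to the edge from each idle relay to its hub, and to the edge from each idle port to $\port_\emptyset$. Then $|w^1|\le6\theta$. Set $w=(1+6\theta)(w^0+w^1)$, so that $|w|\le(1+8\theta)B^*\le B$. Write $\En^0,\En^1$ for the energies of $w^0,w^1$.

Given $f$, let $c$ be its mean over the active ports. The edges between these ports contribute $\frac R{r_0}\sum_I(f_{\port_I}-c)^2$ to $\En^0(f)$. For a leaf $i$ of table $I$, the Cauchy--Schwarz inequality gives
\[
(f_i-c)^2\le R\Big[(f_i-f_{\hub_I})^2+(f_{\hub_I}-f_{\rel_I})^2+(f_{\rel_I}-f_{\port_I})^2+\tfrac1{r_0}(f_{\port_I}-c)^2\Big].
\]
Summing gives $\frac1M\sum_{\text{leaves}}(f_i-c)^2\le\En^0(f)$. The same inequality with fewer terms gives $(f_j-c)^2\le\En^0(f)$ for each active $j$. If the idle agent $i$ is attached to $j$ by $w^1$, then $(f_i-c)^2\le2(f_i-f_j)^2+2\En^0(f)$. At most $3\theta M$ agents are not leaves, so
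\begin{equation}\label{eq:yesp}
\frac1M\sum_i(f_i-c)^2\le(1+6\theta)\En^0(f)+\En^1(f)\le\En(f).
\end{equation}
Thus $\lambda_2\ge1/M$.

If $\one^Tf=0$ and $\En(f)\le1$, then~\eqref{eq:yesp} gives $Nc^2\le M$. Hence $|f_j|\le2$, and so $\|\one_j\|_*\le2$, for each active $j$. Lemma~\ref{lem:gain} gives $\sqrt{g_j}\le2d_j$ for these agents. Every other agent has $a_i=d_i\one_j$ for an active $j$, so it obeys the same bound. Therefore $\max_i\sqrt{g_i}\le\sum_i\sqrt{g_i}\le4B\le60T$.\hfill$\qed$

\subsection{Proof of Lemma~\ref{lem:yes2}}\label{app:yes2}
Let $\ell$ satisfy all edges. Call the groups $A_{z,\ell(z)}$ and the relays $\rel_{e,\ell(u)}$, for $e=(u,v)$, \emph{active}. Both groups of an active relay are active. Call the source and ground agents \emph{outer}, and the remaining $n_0$ agents \emph{inner}.

Let $w^0$ give weight $1/(MD)$ to each edge between a source group and an active group, weight $1/D^2$ to each edge at an active relay, and weight $1/(nMD)$ to each edge between an active group and $G$. In $w^1$, each agent in a label group spreads weight $1/M$ evenly over its source or ground group, and each relay spreads weight $1/M$ evenly over its left group. Set $w=w^0+w^1$. Then $|w|=4n+n_0/M\le5n$. Superscripts on energies, degrees, and columns refer to $w^0$ and $w^1$.

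Given $f$, let $c$ be its mean over $G$. For $u\in\mathcal U$, form a random path with four edges by choosing, uniformly at each step, an agent of $S_u$, an agent of $A_{u,\ell(u)}$, an active relay at $u$, an agent of that relay's right group, and an agent $\omega\in G$. For each edge, the probabilities that these $n$ paths use it sum to its weight in $w^0$. The endpoint $\omega$ is independent of each earlier vertex $z$ on the path. Hence
\begin{equation}\label{eq:path}
\mathbb E(f_z-c)^2+\mathbb E(f_\omega-c)^2=\mathbb E(f_z-f_\omega)^2\le4\,\mathbb E\sum_{\{i,j\}\in\text{path}}(f_i-f_j)^2.
\end{equation}

Let $V_{\rm out}$, $V_{\rm lab}$, and $V_{\rm rel}$ be the sums of $\frac1M(f_i-c)^2$ over the outer agents, the agents in label groups, and the relays. Summing~\eqref{eq:path} over $u$, with $z$ the first vertex, gives $V_{\rm out}\le4\En^0(f)$. Next, for each inner agent $i$, average $(f_i-c)^2\le2(f_i-f_j)^2+2(f_j-c)^2$ over the group on which $i$ spreads its weight. Since $n_0\le M$, and since each left group has $D$ agents and $D$ relays, we obtain
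\[
V_{\rm lab}\le2\En^1(f)+2V_{\rm out},\qquad V_{\rm rel}\le2\En^1(f)+2V_{\rm lab}.
\]
It follows that $\sum_i(f_i-c)^2\le28M\En(f)$, so $\lambda_2\ge\lambda$.

Now let $\one^Tf=0$ and $\En(f)\le1$. Then $Nc^2\le28M$, so $|c|\le4$. Consider the following sets: the ground group, a source group, an active group, and the $D$ active relays at one vertex of $\mathcal U\cup\mathcal V$. The mean of $f$ over any of them is within $2$ of $c$. For the sets associated with $u\in\mathcal U$, this follows from~\eqref{eq:path}. For those associated with $v\in\mathcal V$, start the path at a uniform active relay at $v$. Each edge is again used with probability at most its weight, so the same argument applies. Thus the uniform distribution on each of these sets has seminorm at most $6$.

Each column $a_i^0$ is a nonnegative combination of these distributions, so $\|a_i^0\|_*\le6d_i^0$. By~\eqref{eq:dual}, $\|a_i^1\|_*\le6\sqrt M\,d_i^1$. An outer agent has $d_i^0=1/M$ and $d_i^1\le n_0/M^2$. An inner agent has $d_i^1\le2/M$, and $d_i^0$ is $2/D$ if the agent is active and $0$ otherwise. Since $\sqrt M\ge n_0\ge D$, the value $\sqrt{g_i}$ is at most $12/M$ for outer agents, $24/D$ for the $3nD$ active inner agents, and $12/n_0$ for the rest. So $\max_i\sqrt{g_i}\le24/D$ and $\sum_i\sqrt{g_i}\le24n+72n+12\le108n$.\hfill$\qed$

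\subsection{Proof of Lemma~\ref{lem:no2}}\label{app:no2}
For a label group $A$, let $W_A$ be the total weight of the edges leaving it. No edge joins two label groups. From~\eqref{eq:check},~\eqref{eq:cs}, and $\sum_ig_i\le C^2\Psi$, we obtain
\begin{equation}\label{eq:totals}
\sum_AW_A\le5Cn,\qquad\sum_i\sqrt{g_i}\le200Cn,\qquad\sum_ig_i\le8000\,C^3n/D.
\end{equation}

For a relay $\rel$, let $x_\rel$ be the smaller of its total weights to its two groups. Let $A$ be either group. The vector $f=\one_A-\frac D{nM}\one_G$ has zero sum and satisfies $a_\rel^Tf\ge x_\rel$. By the choice of $M$ and by~\eqref{eq:cut},
\[
\En\Big(\frac D{nM}\one_G\Big)\le\frac{5CD^2}{nM^2}\le\frac D{56CM}\le W_A=\En(\one_A).
\]
Hence $\En(f)\le4W_A$, and~\eqref{eq:dual} gives
\begin{equation}\label{eq:relay}
x_\rel^2\le4W_A\,g_\rel.
\end{equation}

Let $\mathcal R_u$ be the set of relays of the edges at $u\in\mathcal U$. Apply~\eqref{eq:cut} to the set consisting of $S_u$, the label groups of $u$, and those relays in $\mathcal R_u$ that have less weight on the right than on the left. This set has at least $M$ agents and is disjoint from $G$, which has at least $N/3$ agents. Therefore
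\begin{equation}\label{eq:flow}
\sum_{\rel\in\mathcal R_u}x_\rel\ge\frac1{84C}\ge2C^{-2}.
\end{equation}
Apply Markov's inequality with factor $6$ to each bound in~\eqref{eq:totals}. Since $C\ge10^5$, at least half of the vertices $u$ satisfy
\[
\sum_aW_{A_{u,a}}\le C^2,\qquad\sum_{\rel\in\mathcal R_u}\sqrt{g_\rel}\le C^2,\qquad\sum_{\rel\in\mathcal R_u}g_\rel\le C^4/D.
\]

Fix such a $u$. Call a label group \emph{heavy} if $W_A\ge C^{-9}$. By~\eqref{eq:relay}, the relays with a group that is not heavy contribute at most $2C^{-9/2}C^2\le C^{-2}$ to~\eqref{eq:flow}. So the relays with two heavy groups contribute at least $C^{-2}$. Inequality~\eqref{eq:relay} also gives $\sum_{\rel\in\mathcal R_u}x_\rel^2\le C^7/D$. By the Cauchy--Schwarz inequality, at least $DC^{-11}$ relays in $\mathcal R_u$ have two heavy groups. The vertex $u$ has at most $C^{11}$ heavy groups. Hence there is a label $\ell(u)$ such that $A_{v,\pi_e(\ell(u))}$ is heavy for at least $DC^{-22}$ edges $e=(u,v)$. Label the other vertices of $\mathcal U$ arbitrarily.

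For $v\in\mathcal V$, let $k_v$ be its number of heavy groups. Let $m_v\le D$ be the number of edges $e=(u,v)$ for which $A_{v,\pi_e(\ell(u))}$ is heavy. Then $\sum_vm_v\ge\frac12nDC^{-22}$ and $\sum_vk_v\le5C^{10}n$. Give each $v$ with $k_v>0$ the label of a uniformly random heavy group. The expected number of satisfied edges is at least
\[
\sum_{v:\,k_v>0}\frac{m_v}{k_v}\ge\frac1D\sum_{v:\,k_v>0}\frac{m_v^2}{k_v}\ge\frac{(\sum_vm_v)^2}{D\sum_vk_v}\ge\frac{nD}{20\,C^{54}}\ge nD\,C^{-55}.
\]
There are $nD$ edges, which proves the lemma.\hfill$\qed$

\section{Proof of Lemma~\ref{lem:tables}}\label{app:tables}
\subsection{The Construction}
Let $t=17m-12$. Add unused variables so that the number $n$ of variables is a power of two with $n\ge\max\{64,t\}$. After removing repetitions, there are at most $8n^3$ clauses. Set
\[
\tau=n^{-10},\qquad q=n^{t+12},\qquad\Sigma=\mathbb F_q^{\,t},\qquad K=n^{t^2}/4,\qquad Y=n^{17t^2}.
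\]

We use the following result~\cite[Theorem~3.3]{guv}. Let $Q$ be an irreducible polynomial of degree $n$ over $\mathbb F_q$, and let $p\ge2$ be an integer. For $y\in\mathbb F_q$ and a polynomial $x$ of degree less than $n$, define
\[
h_y(x)=\big(x(y),\ (x^p\bmod Q)(y),\ \dots,\ (x^{p^{t-1}}\bmod Q)(y)\big)\in\mathbb F_q^{\,t}.
\]
Then every set $S$ of at most $p^t$ such polynomials satisfies $\sum_y|h_y(S)|\ge\big(q-(n-1)(p-1)t\big)|S|$.

We take $p=n^t$ and regard $x\in\mathbb F_2^n$ as a vector of coefficients. The polynomial $Q$ can be found in deterministic polynomial time~\cite{shoup}. Since $p$ and $q$ are powers of two, each $h_y:\mathbb F_2^n\to\Sigma$ is additive. For uniformly random $y$,
\begin{equation}\label{eq:expand}
\mathbb E_y|h_y(S)|\ge(1-\tau)|S|\qquad\text{whenever }|S|\le4K.
\end{equation}

Let $\mathcal H$ be the family of the $q$ maps $h_y$ and the $n$ maps $\chi_j(x)=(x_j,0,\dots,0)$. A \emph{block} is one of the $2n-1$ intervals obtained by repeatedly halving $[n]$. There is one unknown $Z_{\mathcal B,h}$ for each block $\mathcal B$ and each $h\in\mathcal H$. The constraints are as follows.
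\begin{enumerate}
\item For each $j$ and $h$, the pair $(Z_{\{j\},\chi_j},Z_{\{j\},h})$ equals $(0,0)$ or $(\chi_j(\one_j),h(\one_j))$.
\item If $\mathcal B$ has halves $\mathcal B_1,\mathcal B_2$, then $Z_{\mathcal B,h}=Z_{\mathcal B_1,h}+Z_{\mathcal B_2,h}$ for each $h$.
\item For each clause, there is an $x$ satisfying it with $Z_{[n],\chi_j}=\chi_j(x)$ for all its variables $j$.
\end{enumerate}
We have $|\mathcal Z|\le4n^{t+13}$. Thus $2\le T\le(|\mathcal Z|+1)^t\le n^{t(t+14)}\le Y$, and each table has at most $|\Sigma|^t=n^{t^2(t+12)}=Y^m$ labels. All tables and labels can be listed in polynomial time.

If $x$ satisfies the formula, let $x_{\mathcal B}$ agree with $x$ on $\mathcal B$ and vanish elsewhere. Then $Z_{\mathcal B,h}=h(x_{\mathcal B})$ satisfies all constraints. This proves~(a).

\subsection{One Unknown Must Be Spread}
\begin{lemma}\label{lem:base}
Let $(\mu_I)_{|I|\le5}$ be a $\tau$-consistent family on the tables of size at most $5$. If the formula is unsatisfiable, then there is an unknown $Z$ for which the values $z$ with $\mu_{\{Z\}}(z)\le1/K$ have total probability greater than $\tau$.
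\end{lemma}
\begin{proof}
Suppose that there is no such unknown. Then each $Z_{\mathcal B,h}$ lies, with probability at least $1-\tau$, in a set $S_{\mathcal B,h}$ of at most $K$ values. We will find a satisfying assignment.

The probability of an event is always computed in the table of the unknowns that appear in it. We use the following \emph{local union bound}. Suppose that events $E_0,\dots,E_j$, with $j\le3$, involve at most five unknowns in total. Suppose also that, on the labels of the table of all these unknowns, $E_0$ implies one of $E_1,\dots,E_j$. Moving each event to that table changes its probability by at most $\tau$, so
\[
\mathbb P[E_0]\le\mathbb P[E_1]+\dots+\mathbb P[E_j]+4\tau.
\]

We claim that each block $\mathcal B$ of length $2^l$ has an unknown $Z_{\mathcal B}^*$ and a map $F_{\mathcal B}:\Sigma\to\mathbb F_2^n$ such that
\begin{equation}\label{eq:decode}
\mathbb P\big[Z_{\mathcal B,h}\ne h(F_{\mathcal B}(Z_{\mathcal B}^*))\big]\le64^l\tau\qquad\text{for every }h\in\mathcal H.
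\end{equation}
For $\mathcal B=\{j\}$, take $Z_{\mathcal B}^*=Z_{\{j\},\chi_j}$, with $F_{\mathcal B}(0)=0$ and $F_{\mathcal B}(z)=\one_j$ for $z\ne0$. The probability is zero by the first constraint.

Now suppose that the halves of $\mathcal B$ satisfy~\eqref{eq:decode} with right-hand side $\zeta\ge\tau$. Put $X=F_{\mathcal B_1}(Z_{\mathcal B_1}^*)+F_{\mathcal B_2}(Z_{\mathcal B_2}^*)$. Apply the local union bound to the unknowns $Z_{\mathcal B_1}^*$, $Z_{\mathcal B_2}^*$, $Z_{\mathcal B_1,h}$, $Z_{\mathcal B_2,h}$, $Z_{\mathcal B,h}$. By additivity and the second constraint,
\begin{equation}\label{eq:sum}
\mathbb P[Z_{\mathcal B,h}\ne h(X)]\le2\zeta+4\tau\le6\zeta.
\end{equation}
A second application gives $\mathbb P[h(X)\notin S_{\mathcal B,h}]\le6\zeta+\tau+4\tau\le11\zeta$.

Let $\Lambda$ be the set of $x\in\mathbb F_2^n$ such that $h_y(x)\in S_{\mathcal B,h_y}$ for at least half of all $y$. Markov's inequality, within the single table that determines $X$, gives $\mathbb P[X\notin\Lambda]\le22\zeta$. If $S\subseteq\Lambda$ had exactly $4K$ elements, then $\mathbb E_y|h_y(S)|\le K+|S|/2=3K$, contrary to~\eqref{eq:expand}. So $|\Lambda|<4K$.

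List $\Lambda$ as $x^1,x^2,\dots$ in order of nonincreasing probability $p_j=\mathbb P[X=x^j]$, and put $p_{|\Lambda|+1}=0$. Let $F_y(z)$ be the first $x^j$ with $h_y(x^j)=z$, or $0$ if there is none. Among the first $j$ elements, exactly $j-|h_y(\{x^1,\dots,x^j\})|$ satisfy $F_y(h_y(x))\ne x$. By~\eqref{eq:expand}, this count has mean at most $\tau j$. Summation by parts gives
\[
\mathbb E_y\,\mathbb P\big[X\in\Lambda,\ F_y(h_y(X))\ne X\big]\le\sum_j(p_j-p_{j+1})\,\tau j\le\tau.
\]
Fix a $y$ with $\mathbb P[F_y(h_y(X))\ne X]\le23\zeta$, and set $Z_{\mathcal B}^*=Z_{\mathcal B,h_y}$ and $F_{\mathcal B}=F_y$. The event in~\eqref{eq:decode} implies that $Z_{\mathcal B,h}\ne h(X)$, or $Z_{\mathcal B,h_y}\ne h_y(X)$, or $F_y(h_y(X))\ne X$. At most four unknowns are involved. By~\eqref{eq:sum}, its probability is at most $6\zeta+6\zeta+23\zeta+4\tau\le64\zeta$. This proves the claim.

Finally let $X=F_{[n]}(Z_{[n]}^*)$. For the block $[n]$, the bound in~\eqref{eq:decode} is $n^6\tau$. By the third constraint and the local union bound, $X$ violates a given clause with probability at most $3n^6\tau+4\tau\le7n^6\tau$. These events all belong to the table $\{Z_{[n]}^*\}$, so their union has probability at most $56n^9\tau<1$. Some value of $X$ therefore satisfies the formula.
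\end{proof}

\subsection{A Whole Table Must Be Spread}
We now prove~(b). Let the formula be unsatisfiable and let $(\mu_I)$ be $\xi$-consistent, where $\xi=1/Y$. Put $\kappa=n^{-(t+24)}$. Then $\kappa\le\tau/(4|\mathcal Z|)$ and $\xi\le\kappa^t$.

We show by induction on $j=0,\dots,t-4$ that there are a table $J$ with $|J|\le j$ and a nonnegative measure $\nu\le\mu_J$ with total mass at least $\kappa^j$ and with all atoms at most $K^{-j}$. For $j=0$, take $J=\emptyset$ and $\nu=\mu_\emptyset$.

Suppose that $J$ and $\nu$ have been found for some $j\le t-5$. For a label $a$ of $J$ and a table $I$ with $|I|\le5$, let $\mu_I^a$ be the law of the unknowns in $I$ under $\mu_{J\cup I}$, conditioned on the unknowns in $J$ taking the value $a$. If that event has probability zero, let $\mu_I^a=\mu_I$. In both cases $\mu_I^a$ is a distribution on the labels of $I$. The distribution
\begin{equation}\label{eq:joint}
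(a,z)\mapsto\mu_J(a)\,\mu_I^a(z)
\end{equation}
is within total variation distance $\xi$ of the joint law of the two sets of unknowns under $\mu_{J\cup I}$. Indeed, the two have the same conditional laws, and their first marginals are within $\xi$.

Let $I\subseteq I'$ with $|I'|\le5$. By the triangle inequality, the distance between $\mu_I^a$ and the marginal of $\mu_{I'}^a$ has mean at most $3\xi$ when $a\sim\mu_J$. There are at most $32n^{5(t+14)}$ such pairs. By Markov's inequality, the labels $a$ for which $(\mu_I^a)_{|I|\le5}$ fails to be $\tau$-consistent have $\mu_J$-mass at most
\[
96\,n^{5(t+14)}\,\xi/\tau\le\tfrac12\,\xi\kappa^{-5}\le\tfrac12\kappa^j.
\]

The remaining labels have $\nu$-mass at least $\kappa^j/2$, and Lemma~\ref{lem:base} supplies an unknown for each of them. One unknown $Z$ is supplied for a set $\mathcal S$ of labels with $\nu(\mathcal S)\ge\kappa^j/(2|\mathcal Z|)$. Define
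\[
\tilde\nu(a,z)=\begin{cases}\nu(a)\,\mu_{\{Z\}}^a(z)&\text{if }a\in\mathcal S\text{ and }\mu_{\{Z\}}^a(z)\le1/K,\\0&\text{otherwise.}\end{cases}
\]
This measure has mass at least $\tau\nu(\mathcal S)\ge2\kappa^{j+1}$ and atoms at most $K^{-j-1}$. It is dominated by~\eqref{eq:joint} with $I=\{Z\}$. Take its pointwise minimum with the joint law under $\mu_{J\cup\{Z\}}$. This loses mass at most $\xi\le\kappa^{j+1}$, and leaves a measure on the labels of $J\cup\{Z\}$ that is dominated by $\mu_{J\cup\{Z\}}$. The induction is complete.

At $j=t-4$ the mass is at least $\kappa^{t-4}\ge1/Y$. Moreover,
\[
K^{t-4}\ge n^{(t^2-1)(t-4)}\ge n^{t^3-5t^2}=Y^{m-1},
\]
so every atom is at most $Y^{1-m}$.\hfill$\qed$

\end{document}
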